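# Exact Simulation-Free Schrödinger Bridges with Division, Exit and Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

Between two snapshots of a cell population, some cells divide, some die and some arrive, at rates that depend on their state. Simulation-free training is known to recover an unbalanced Schrödinger bridge when each interval has one kind of event, with a state-independent reference rate. For branching references, existing simulation-free solvers are approximations. We prove exact recovery when division, exit and entry occur together, with arbitrary bounded measurable rates. The only hypothesis on the snapshots is that the entropy problem has finite value. One regression on Brownian bridges along genealogical trees recovers the law of entire families, and its excess loss equals the path-space relative entropy to the learned process. We also bound the error caused by an inexact endpoint coupling and give a convergent scaling algorithm for that coupling. With division, exponential cost in the dimension is unavoidable in the worst case.

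## 1 Introduction

Single-cell time courses record a population at several times without following any cell. A Schrödinger bridge (SB) fills in the missing histories: among the processes that match the snapshots, it selects the one closest to a reference in relative entropy (Léonard, 2014). The bridge can contain only events that the reference allows.

Wang et al. (2026) showed that one class of unbalanced bridges can be learned by a single regression, without simulating the learned dynamics. Their reference is Brownian motion with an independent exit clock, and growing populations are treated by reversing time. Their recovery theorem (Theorem 5 there) assumes an exact coupling, exact regression optima, an exact entry map, and regularity and uniqueness conditions. They list three limitations. An interval cannot have both gain and loss, there is no parent–offspring structure, and state-dependent rates generally destroy the closed forms.

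The natural reference for division is branching Brownian motion. Its bridge problem may have no minimizer, and Baradat and Lavenant (2021) describe obstructions to a Sinkhorn algorithm for it. A recent review regards its exact endpoint coupling as intractable and describes the available simulation-free solver as a heuristic approximation (Ying, Zhang and Zhou, 2027).

We extend the recovery theorem to this setting by coupling a founder with all of its surviving descendants at once.

| | Wang et al. (2026) | This paper |
|---|---|---|
| Events in one interval | exit or entry | division, exit and entry |
| Reference rates | functions of time | bounded measurable functions of time and state |
| Regularity of the optimal fields | assumed | not needed |
| Uniqueness in law | assumed | proved |
| Regression and entry model | exact | arbitrary error, with an entropy identity |
| Endpoint coupling | exact | inexact allowed, with an error bound |

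Theorem 4 is the main result. Theorem 3 supplies its training samples, and Theorem 5 computes the coupling.

## 2 Related work

**Bridge matching and generator matching.** Balanced bridges can be learned by regression on Brownian bridges (Tong et al., 2024; Shi et al., 2023). Our entropy identity extends the Pythagorean identity of Shi et al. for Markovian projection. Holderrieth et al. (2024) develop such regressions for general Markov generators, and Billera et al. (2025) use tree-shaped conditional paths with splits and deletions. Those two methods reproduce a chosen probability path rather than minimize entropy.

**Bridges with killing.** Chen, Georgiou and Pavon (2022) formulated the killed SB, including state-dependent rates. Pariset et al. (2023) learn bridges with births and deaths by alternating simulations. Noble et al. (2026) treat references tilted by a potential through iterative bridge matching. The closest result to ours is the one-regression theorem of Wang et al. (2026).

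**Bridges with branching.** Baradat and Lavenant (2021) introduced the branching problem, related it to regularized unbalanced transport, and described finite-entropy laws by predictable drifts and rates. Athreya, Borkar and Gadhiwala (2023) discuss Markov minimizers under additional regularity. USB (Ying et al., 2026) is simulation-free, but approximates both the coupling and the conditional paths.

**Borrowed tools.** We use generalized entropy projections (Topsøe, 1979; Csiszár, 1984), Poisson thinning along Brownian bridges (Beskos and Roberts, 2005), the encoding of a genealogy by consecutive split times (Popovic, 2004), and generalized iterative scaling (Darroch and Ratcliff, 1972). Our proof of the branching property adapts the resampling proof that classical bridges are Markov (Léonard, 2014).

## 3 From snapshots to a bridge on families

Write $\ell(x,y)=x\log(x/y)-x+y$. For finite measures, let
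$$\mathrm{KL}(P\|Q)=\int\ell(dP/dQ,1)\,dQ,\qquad d_H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2,$$
with $\mathrm{KL}=\infty$ unless $P\ll Q$. Recall that $d_H^2\le\mathrm{KL}$. We write $|P|$ for total mass and $\|\cdot\|$ for the total variation norm.

### 3.1 The branching reference and its bridge

A *life* has a birth point $(s,x)\in[0,1)\times\mathbb R^d$, an end time $\tau\le1$, a continuous path, and a fate: exit, division, or survival to time one. A division produces two ordered daughters at the mother's last position. A *family* is a finite tree of lives. Its *root* is the birth point of its first individual, who is a *founder* if $s=0$ and an *entrant* otherwise.

Fix $\nu>0$, a finite initial snapshot $\mu_0$, and a finite entry measure $a$ on $(0,1)\times\mathbb R^d$. Let $\theta=(b,h,\lambda,e)$ be measurable functions of $(t,z)$, with $b$ vector-valued and $h,\lambda,e\ge0$. A finite measure on families is *generated by* $\theta$ if two conditions hold.

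- Its roots have measure $\delta_0\otimes\mu_0+e\,a$.
- Each life, given those before it in breadth-first order, follows $dX_t=b\,dt+\sqrt\nu\,dW_t$, exits at rate $h$ and divides at rate $\lambda$, with $\int_s^\tau(|b|^2+h+\lambda)(t,X_t)\,dt<\infty$ almost surely.

For bounded $\theta$ this is the usual branching diffusion, denoted $Q^\theta$.

The reference is generated by $\theta_0=(0,\kappa,\beta,1)$, where $\kappa,\beta\ge0$ are measurable and $\kappa+\beta\le\Lambda$ for a constant $\Lambda>0$. A survivor at $z$ receives an independent *mark* from a probability kernel $O(z,\cdot)$ into a standard Borel space. Let $R$ be the resulting measure on marked families, and $R_{s,x}$ its law given the root. Two kernels are of particular interest.

- *Exact observation:* $O(z,\cdot)=\delta_z$. In this case put $\sigma=0$.
- *A point cloud $y_1,\dots,y_n$:* $O(z,j)=c_0\,\mathcal N(y_j;z,\sigma^2I)$ with $\sigma>0$. The constant $c_0$ is small enough that these sum to at most one. The remaining probability goes to a null mark, to which the snapshot gives no mass.

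**Definition 1 (Bridge with division, exit and entry).** Let $\mu_1$ be a finite measure on marks. A finite measure $P$ on marked families is *feasible* if its founders have measure $\mu_0$ and $\int\sum_{\text{survivors}}\delta_{\text{mark}}\,dP=\mu_1$. Put
$$V=\inf_{P\text{ feasible}}\mathrm{KL}(P\|R).$$
A minimizer is called the bridge. We assume throughout that $V<\infty$.

With $\beta=0$, $a=0$, constant $\kappa$ and exact observation, this is the problem of Wang et al. (2026). Their growing case is defined as its time reversal.

A whole population is a Poisson process of families with intensity $P$. Among point processes with that intensity, it is the closest in entropy to the Poisson process with intensity $R$, and the entropy is $\mathrm{KL}(P\|R)$. So for $a=0$, constant rates and exact observation, Definition 1 is the problem of Baradat and Lavenant (2021), posed on $\mathbb R^d$ with binary division and a Poisson initial population.

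### 3.2 From families to an endpoint coupling

The *pattern* of a family is $p=(\iota;\text{ordered list of marks})$, where $\iota$ is the founder's position, or the symbol $\dagger$ for an entrant. Let $K$ be the number of survivors. Let $R_{\rm end}$ be the reference measure of patterns and $R^p$ the reference law given the pattern. A *coupling* is a finite measure $\pi$ on patterns. For $\pi\ll R_{\rm end}$, set $P^\pi=\int R^p\,\pi(dp)$.

**Proposition 2 (Endpoint reduction).** There is a unique finite measure $P^*$ such that
$$\mathrm{KL}(P\|R)\ge V+\mathrm{KL}(P\|P^*)\quad\text{for all feasible }P.\tag{1}$$
Its founders have measure $\mu_0$, and $P^*=P^{\pi^*}$ for a coupling with $\mathrm{KL}(\pi^*\|R_{\rm end})\le V$. If the bridge exists, it equals $P^*$. It always exists when $\beta=0$.

When the infimum is not attained, (1) shows that every minimizing sequence still converges to $P^*$. We therefore take $P^*$ as the target in all cases.

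### 3.3 Gaussian components of the bridge

Realize the reference by giving each individual a clock of rate $\Lambda$. At a ring, the individual exits with probability $\kappa/\Lambda$, divides with probability $\beta/\Lambda$, and otherwise continues. The *skeleton* records the root, the times, positions and outcomes of the rings, and the survivors' positions. It requires finitely many Gaussian draws. Given the skeleton, its edges are independent Brownian bridges.

We now condition on the observed survivors. Fix a root $(s,x)$ and observed positions $\mathbf y\in(\mathbb R^d)^k$, $k\ge1$. The ancestors of the survivors form a planar tree. It is encoded by $\mathbf t\in(s,1)^{k-1}$, where $t_i$ is the time at which the lineages of survivors $i$ and $i+1$ separate. Its length and the covariance of its leaves are
$$L=1-s+\sum_i(1-t_i),\qquad \Sigma_{ii}=\nu(1-s),\qquad \Sigma_{ij}=\nu\Big(\min_{i\le r<j}t_r-s\Big)\quad(i<j).$$
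Define the explicit weight
$$G(\mathbf t,\mathbf y)=\Lambda^{k-1}e^{\Lambda L}\,\mathcal N\big(\mathbf y;\,(x,\dots,x),\,(\Sigma+\sigma^2I_k)\otimes I_d\big).$$

A *trial* for $(\mathbf t,\mathbf y)$ has three steps.

1. Place Poisson points of rate $2\Lambda$ on the tree. Draw the positions at these points, the splits and the leaves from Brownian motion on the tree conditioned on $\mathbf y$. This is one Gaussian vector.
2. At each split, fail with probability $1-\beta/\Lambda$.
3. At each Poisson point, record an idle ring with probability $(\Lambda-\kappa-\beta)/(2\Lambda)$. With probability $\beta/(2\Lambda)$ for each side, attach a reference skeleton on the left or on the right, and fail if it has a survivor. With the remaining probability, fail.

Let $A(\mathbf t,\mathbf y)$ be the probability of success.

**Theorem 3 (Gaussian bridge decomposition).** Under $R_{s,x}$, the density of observing exactly the list $\mathbf y$ is
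$$\int_{(s,1)^{k-1}}G(\mathbf t,\mathbf y)A(\mathbf t,\mathbf y)\,d\mathbf t.\tag{2}$$
For a point cloud, the probability of the corresponding marks is $c_0^k$ times (2). Draw $\mathbf t$ with density proportional to $G$, run a trial, and repeat both steps until success. The result is an exact sample of the conditional skeleton. Moreover,
$$A(\mathbf t,\mathbf y)\ge e^{-2\Lambda k}(\inf\beta/\Lambda)^{k-1},\tag{3}$$
with the convention $0^0=1$.

For an entrant, the root is drawn together with $\mathbf t$, in proportion to $G\,a(ds,dx)\,d\mathbf t$. For $k=0$, one draws reference skeletons until one has no survivor.

The bound (3) does not involve $d$, $\nu$, $\sigma$ or the positions of the data. Without division there is no $\mathbf t$ to draw, and a survivor costs at most $e^{2\Lambda}$ trials on average.

## 4 Learning the generator without simulation

### 4.1 One objective for motion and events

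Fix a coupling $\pi$ with $\mathrm{KL}(\pi\|R_{\rm end})<\infty$. On a skeleton edge from $(t_0,z_0)$ to $(t_1,z_1)$, let $Z_t$ be the Brownian bridge, with drift $\tilde B_t=(z_1-Z_t)/(t_1-t)$. For bounded $\theta$, define
$$
\begin{aligned}
\mathcal L_\pi(\theta)=\int\pi(dp)\,\mathbb E_{R^p}\Big[&\sum_{\rm edges}\int_{t_0}^{t_1}\Big(\frac{|b|^2}{2\nu}-\frac{b\cdot\tilde B_t}{\nu}+h+\lambda\Big)dt\\
&-\sum_{\rm exits}\log h-\sum_{\rm divisions}\log\lambda-\mathbf 1_{\rm entrant}\log e\Big]+\int e\,da .
\end{aligned}\tag{4}
$$
The fields are evaluated at $(t,Z_t)$ in the time integral and at the relevant event elsewhere.

One point per edge gives an unbiased estimate. Put $\delta=t_1-t_0$ and take $t=t_1-\delta U^2$, with $U$ uniform and weight $2\delta U$. The weighted drift target is
$$2U(z_1-z_0)-2\sqrt{\nu\delta(1-U^2)}\,\zeta,\qquad\zeta\sim\mathcal N(0,I),$$
where $\zeta$ is the noise in $Z_t$. Training thus needs no time grid and no cutoff near the endpoints.

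Let $\rho(dt,dz)$ be the occupation measure of living individuals under $P^\pi$. Define $\theta^\pi=(b^\pi,h^\pi,\lambda^\pi,e^\pi)$ as follows.

- $b^\pi(t,z)$ is the conditional mean of $\tilde B_t$ given time and position.
- $h^\pi$ and $\lambda^\pi$ are the densities, with respect to $\rho$, of the measures of exit points and division points.
- $e^\pi$ is the density of the entrants' roots with respect to $a$.

These are well defined (Appendix A.5).

### 4.2 The learned generator recovers the bridge

For triples consisting of a drift and two rates, put
$$\mathsf d\big((b,h,\lambda),(b',h',\lambda')\big)=\frac{|b-b'|^2}{2\nu}+\ell(h,h')+\ell(\lambda,\lambda').$$
We apply $\mathsf d$ to fields through their first three components. The excess loss is $\mathcal E_\pi(\theta)=\mathcal L_\pi(\theta)-\inf\mathcal L_\pi$, with the infimum over all bounded fields. Marks are discarded when a measure is compared with a generated one.

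**Theorem 4 (Exact and stable recovery).** Suppose $V<\infty$. Let $\pi$ be any coupling with $\mathrm{KL}(\pi\|R_{\rm end})<\infty$, feasible or not, and put $\Delta=\mathrm{KL}(\pi\|\pi^*)$. Let $\theta$ be bounded.

(a) The regression optimum is $\theta^\pi$, in the sense that
$$\mathcal E_\pi(\theta)=\int\mathsf d(\theta^\pi,\theta)\,d\rho+\int\ell(e^\pi,e)\,da.\tag{5}$$

(b) The possibly unbounded fields $\theta^{\pi^*}$ generate $P^*$, and they generate no other measure.

(c) There is a number $D(\pi)\in[0,\Delta]$, independent of $\theta$, such that
$$\mathrm{KL}(P^\pi\|Q^\theta)=\mathcal E_\pi(\theta)+D(\pi).\tag{6}$$
In particular,
$$\mathrm{KL}(P^*\|Q^\theta)=\mathcal E_{\pi^*}(\theta),\qquad d_H(P^*,Q^\theta)\le\sqrt{\mathcal E_\pi(\theta)+\Delta}+\sqrt\Delta.\tag{7}$$

These statements concern the whole interval $[0,1]$ and the joint law of paths, event times and genealogies. The constants in (7) do not depend on the dimension, the noise or the rates.

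The proof does not use Schrödinger potentials, which solve a nonlinear equation when $\beta>0$ and can blow up. Instead, we cut every family at a fixed time and resample the descendants of each individual using only its position. This preserves the constraints and cannot increase entropy, so $P^*$ has the branching property. Its drift and rates are then functions of the current state, and these functions are the regression optima.

## 5 Computing the coupling

Let $\mu_0$ have atoms $x_1,\dots,x_{n_0}$, and let $\mu_1$ charge the marks $1,\dots,n$, with all $O(z,j)>0$. Let $\mathcal P$ be the set of patterns that use only these marks and have positive reference mass. Let $F(p)\in\mathbb N^{n_0+n}$ indicate the founder of $p$ and count its marks. Feasibility then reads $\sum_p\pi(p)F(p)=\mu$, where $\mu=(\mu_0,\mu_1)$. We use a nondegeneracy condition.

**(S)** There is a finite set $\mathcal B\subset\mathcal P$ such that $F(\mathcal B)$ and $F(\mathcal P)$ have the same linear span, and $\mu$ is a strictly positive combination of $F(\mathcal B)$.

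Suppose $\kappa$ is not almost everywhere zero. Then (S) holds if $a\ne0$, if $\beta$ is not almost everywhere zero, or if $|\mu_0|>|\mu_1|$ (Appendix A.6).

Choose $N\ge\max_{\mathcal B}K$ and let $\mathcal P_N=\mathcal P\cap\{K\le N\}$. Let $\pi^N$ minimize $\mathrm{KL}(\cdot\|R_{\rm end})$ over feasible couplings on $\mathcal P_N$, with value $V_N$. Start from the restriction $\pi_0$ of $R_{\rm end}$ to $\mathcal P_N$ and iterate
$$\mu^{(r)}=\sum_p\pi_r(p)F(p),\qquad \pi_{r+1}(p)=\pi_r(p)\prod_c\big(\mu_c/\mu^{(r)}_c\big)^{F_c(p)/(N+1)}.\tag{8}$$
As in Sinkhorn's algorithm, there is one scaling factor per data point.

**Theorem 5 (Convergence of the endpoint solver).** Assume (S).

(a) The iterates converge geometrically to $\pi^N$, and $\min_{r<T}\mathrm{KL}(\mu\|\mu^{(r)})\le(N+1)V_N/T$.

(b) We have $\mathrm{KL}(\pi^N\|\pi^*)\le V_N-V\to0$ as $N\to\infty$. If the bridge exists, then
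$$V_N-V=\pi^*(K>N)+O(m_N^2),\qquad m_N=\int_{K>N}K\,d\pi^*.$$

(c) Suppose each entry of $\pi_0$ is replaced by an estimate within a factor $e^{\pm\varepsilon}$, where $\varepsilon\le1$. Then the limit $\hat\pi$ satisfies
$$\mathrm{KL}(\hat\pi\|\pi^*)\le V_N-V+2\varepsilon\,(|\mu_0|+|\mu_1|+3|a|).$$

**Algorithm.**

1. Estimate the entries of $\pi_0$ by trials, run (8), and fix the resulting coupling $\pi$.
2. Draw patterns from $\pi/|\pi|$ and skeletons from Theorem 3. Take stochastic gradient steps on (4).
3. Generate families from $Q^\theta$.

Only the last step integrates the learned dynamics. By Theorems 4 and 5, the error $d_H(P^*,Q^\theta)$ can be made arbitrarily small by taking $N$ large, $\varepsilon$ small, enough iterations of (8), and a small excess loss.

Without division, $N=1$ is exact and the coupling is a matrix with one extra row and column. If also $\inf\kappa>0$, each entry is a known factor times a success probability that is bounded below independently of $d$. The number of rate evaluations needed is then independent of $d$. With division, no method has this property.

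**Proposition 6 (Worst-case cost of division).** Let $d\ge8$, $\nu=1$, $\kappa=0$, $a=0$ and $\mu_0=\delta_0$. Let there be a single mark, of mass $20$, so that only the final population size is observed. Suppose a randomized algorithm accesses $\beta$ through at most $T$ point evaluations. Suppose that for every measurable $0\le\beta\le\log4$ it returns, with probability at least $2/3$, a measure $\hat P$ with $\|\hat P-P^*\|\le0.006$. Then $T\ge2^d/3$.

## 6 Discussion

Exact recovery by one regression does not require an independent exit clock or a single direction of mass change. Coupling each root with its full list of survivors suffices. The resulting loss also measures the error of the learned process exactly.

**Limitations.** With division, (8) involves up to order $n_0n^N$ patterns, and we give no data-independent bound on the required $N$. Proposition 6 is a worst-case statement for state-dependent rates and leaves the complexity for constant rates open. Point clouds are treated with observation noise $\sigma>0$. The Hellinger bound in (7) controls unbounded statistics, such as population size under division, only together with a moment bound. We do not analyze sampling error in the snapshots or discretization at generation, and we report no experiments.

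## Appendix A. Proofs and technical details

### A.1 Endpoint reduction (Proposition 2) and a moment bound

Let $P_n$ be a minimizing sequence and $P$ a feasible measure of finite entropy. The mixture $M=\epsilon P+(1-\epsilon)P_n$ is feasible, and
$$\epsilon\,\mathrm{KL}(P\|R)+(1-\epsilon)\mathrm{KL}(P_n\|R)=\mathrm{KL}(M\|R)+\epsilon\,\mathrm{KL}(P\|M)+(1-\epsilon)\mathrm{KL}(P_n\|M).$$
Taking $P=P_m$ and $\epsilon=1/2$ shows that $(P_n)$ is Cauchy for $d_H$. It therefore converges in total variation to some $P^*$. For general $P$, the identity gives
$$\mathrm{KL}(P\|M)\le\mathrm{KL}(P\|R)-V+\epsilon^{-1}\big(\mathrm{KL}(P_n\|R)-V\big).$$
Let $\epsilon=\epsilon_n\to0$ slowly enough that the last term vanishes. Then $M\to P^*$, and lower semicontinuity gives (1). Any measure satisfying (1) is the limit of $P_n$, which proves uniqueness.

If $P$ has pattern measure $\pi$, then $P^\pi$ has the same marginals, and
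$$\mathrm{KL}(P^\pi\|R)=\mathrm{KL}(\pi\|R_{\rm end})\le\mathrm{KL}(P\|R).$$
So we may assume that each $dP_n/dR$ is a function of the pattern, and then so is its $L^1$ limit. The founder constraint passes to the limit, and lower semicontinuity gives $\mathrm{KL}(P^*\|R)\le V$. By (1), any minimizer equals $P^*$. If $\beta=0$, then $K\le1$, so the terminal constraint also passes to the limit. ∎

We will use the following bound. Let $\Xi=\sum_{\rm edges}(1+|z_1-z_0|)$. The reference skeleton embeds in a Brownian Yule tree of rate $\Lambda$. That tree has a geometric number $Y$ of leaves and fewer than $2Y$ edges. Hence
$$\mathbb E\,e^{c\Xi}\le\mathbb E\big[\psi(c)^{2Y}\big],\qquad\psi(c)=\mathbb E\,e^{c(1+\sqrt\nu|\zeta|)}.$$
This is finite for small $c>0$, uniformly in the root. Extend any $P\ll R$ to skeletons using the same density. The inequality $xy\le\ell(x,1)+e^y-1$ then gives
$$\mathrm{KL}(P\|R)<\infty\quad\Longrightarrow\quad\int\Xi\,dP<\infty.\tag{9}$$
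In particular, the number of individuals is integrable.

### A.2 Conditional skeletons (Theorem 3)

The encoding by $\mathbf t$ is a bijection up to null sets. The smallest $t_i$ is the first split, and the entries on its two sides recursively encode the two subtrees.

Every ring on the ancestral tree is a split, an idle ring, or a *side division*, in which exactly one daughter has no surviving descendant. Apply the Markov property at successive rings. Relative to Brownian motion on the tree, a configuration has reference weight
$$e^{-\Lambda L}\prod_{\rm splits}\beta\,dt_i\prod_{\rm idle}(\Lambda-\kappa-\beta)\,dt\prod_{\rm side}\beta\,dt\,R_{t,z}(d\omega;K=0),$$
where each side division specifies left or right.

Given $\mathbf t$ and the Brownian motion, a trial succeeds with that configuration with weight
$$e^{-2\Lambda L}\prod_{\rm splits}\frac\beta\Lambda\prod_{\rm idle}(\Lambda-\kappa-\beta)\,dt\prod_{\rm side}\beta\,dt\,R_{t,z}(d\omega;K=0).$$
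The ratio of the two weights is $\Lambda^{k-1}e^{\Lambda L}d\mathbf t$, which does not depend on the motion. Conditioning the motion on $\mathbf y$ contributes the Gaussian factor in $G$. So the joint reference measure of $\mathbf y$ and the skeleton is $G\,d\mathbf t\,d\mathbf y$ times the sub-probability law of a successful trial. This proves (2) and the correctness of the sampler.

Finally, $L\le k$. A trial succeeds if it has no Poisson points and passes all its splits, which gives (3). ∎

### A.3 The law of one life

Let $\xi$ be initial information that determines a birth point $(s,x)$, and let $w$ be a life born there. Extend its path as a constant outside $[s,\tau]$. Let $\mathcal G_t$ be generated by $\xi$ and the life up to time $t$, and put $I_t=\mathbf 1_{s\le t<\tau}$.

A law of $(\xi,w)$ has predictable *characteristics* $\chi=(B,H,M)$ if:

- $\int I(|B|^2+H+M)\,dt<\infty$ almost surely;
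- $X-\int IB\,dt$ is a continuous local martingale with bracket $\nu\,\mathrm{Id}\int I\,dt$;
- the indicators of exit and division have compensators $\int IH\,dt$ and $\int IM\,dt$.

All laws in this subsection have the same $\xi$-marginal. Let $\mathsf u$ be the law with characteristics $(0,1,1)$.

**Lemma 7.**

(i) For measurable $b,h,\lambda$, at most one law has characteristics $(b,h,\lambda)(t,X_t)$.

(ii) Every $\mathsf p\ll\mathsf u$ has characteristics. If $\mathsf p\ll\mathsf p'\ll\mathsf u$, then
$$\mathrm{KL}(\mathsf p\|\mathsf p')=\mathbb E_{\mathsf p}\int I_t\,\mathsf d(\chi_t,\chi'_t)\,dt.$$
If $\chi'$ is a bounded function of $(t,X_t)$, this identity holds for every $\mathsf p\ll\mathsf u$.

*Proof.* (i) Condition on $\xi$. Let $J_t=\int_s^t(|b|^2+h+\lambda)(r,X_r)\,dr$ and $T=1\wedge\inf\{t:J_t\ge n\}$. By Novikov's criterion, an equivalent change of measure removes the drift up to $T\wedge\tau$. It leaves the event rates unchanged.

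Continue the path after $T\wedge\tau$ by an independent Brownian motion. By Lévy's theorem the result $W$ is a Brownian motion, of variance $\nu$, in the joint filtration. From now on compute $T$ along $W$. Let $\tau'$ be the time of exit or division if this occurs by $T$, and $\infty$ otherwise. Put
$$C_t=\int_s^{t\wedge T}(h+\lambda)(r,W_r)\,dr\le n.$$

The process $\mathbf 1_{\tau'>t}e^{C_t}$ is a bounded martingale of finite variation. It is therefore orthogonal to the continuous martingale that represents any bounded functional of $W$. Thus $\Pr(\tau'>t\mid W)=e^{-C_t}$. The same orthogonality for the compensated event indicators shows that exit and division have conditional densities $he^{-C_t}$ and $\lambda e^{-C_t}$ on $[s,T]$.

This determines the joint law of $W$, $\tau'$ and the type of event. The Girsanov density is a function of these. So the original law is determined on $\{J_\tau<n\}$, and we let $n\to\infty$.

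(ii) We use three standard facts (Jacod and Shiryaev, 2003, Theorems III.3.24, III.4.29 and III.5.19). An absolutely continuous change of measure adds a predictable drift and multiplies jump intensities by predictable factors. The unique solution of a martingale problem has the martingale representation property. Under that property, the density process is the associated stochastic exponential. Here they show that $\mathsf p$ has characteristics and that, $\mathsf p$-almost surely,
$$\log\frac{d\mathsf p}{d\mathsf u}=\frac1\nu\int B\cdot dX-\int I\Big(\frac{|B|^2}{2\nu}+H+M-2\Big)dt+\mathbf 1_{\rm exit}\log H_\tau+\mathbf 1_{\rm div}\log M_\tau.$$
The stopped formula holds at every stopping time.

Subtract the formula for $\mathsf p'$. Stop at the time $T_n$ when the integral of $I(|B|^2+|B'|^2+H+H'+M+M')$ reaches $n$. The Brownian term then has mean zero. The event terms can be replaced by their compensators, since $H\log(H/H')\ge-H'$, and likewise for $M$. Hence the entropy on $\mathcal G_{T_n}$ equals $\mathbb E_{\mathsf p}\int_0^{T_n}I\,\mathsf d(\chi,\chi')\,dt$.

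These entropies are at most $\mathrm{KL}(\mathsf p\|\mathsf p')$. They converge to it by Fatou's lemma, because the negative parts of log-likelihood ratios are uniformly integrable under $\mathsf p$. Monotone convergence gives the identity.

For bounded $\chi'$, the density $d\mathsf p'/d\mathsf u$ vanishes only when an event occurs where its primed rate is zero. So if $\mathsf p\not\ll\mathsf p'$, then $H>0=H'$ or $M>0=M'$ on a set of positive $I\,dt\,d\mathsf p$-measure. Both sides are then infinite. ∎

### A.4 The branching property

Fix $t\in(0,1)$. Split a family into its history up to $t$ and the marked subfamilies $\omega_1,\dots,\omega_r$ of the individuals alive at $t$, whose positions are $z_1,\dots,z_r$. If the root comes after $t$, regard the whole family as history and put $r=0$.

**Lemma 8.** There is a probability kernel $k_t$ such that, under $P^*$ and given the history, the $\omega_i$ are independent with laws $k_t(z_i)$.

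*Proof.* Let $P$ be feasible with finite entropy. The measure $\int\sum_i\delta_{(z_i,\omega_i)}\,dP$ is finite by (9). Disintegrate it as $\rho_t(dz)\,k(z,d\omega)$. Let $P'$ have the same history as $P$, followed by independent subfamilies with laws $k(z_i)$. Marks add over subfamilies, so $P'$ is feasible.

Given the history, $R$ is the product of the laws $R_{t,z_i}$. Entropy relative to a product is superadditive, and entropy is convex. Therefore
$$
\begin{aligned}
\int\mathrm{KL}\Big(P(\cdot\mid\text{history})\,\Big\|\,\bigotimes_iR_{t,z_i}\Big)dP
&\ge\int\sum_i\mathrm{KL}\big(P(\omega_i\in\cdot\mid\text{history})\,\|\,R_{t,z_i}\big)\,dP\\
&\ge\int\mathrm{KL}(k(z)\|R_{t,z})\,\rho_t(dz).
\end{aligned}
$$
The last expression is the conditional entropy of $P'$. By the chain rule, $\mathrm{KL}(P'\|R)\le\mathrm{KL}(P\|R)$.

There is thus a minimizing sequence $P_n$ with the stated property, for some kernels $k^n$. By (1) it converges to $P^*$ in total variation. It remains to show that the property survives the limit.

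On $\{r\ge1\}$, choose $i$ uniformly. The measures $\gamma_n\otimes k^n$ of $(z_i,\omega_i)$ converge in total variation to the corresponding measure under $P^*$, which we write as $\gamma\otimes k_t$. Then
$$\int\|k^n(z)-k_t(z)\|\,\gamma(dz)\le\|\gamma_n\otimes k^n-\gamma\otimes k_t\|+\|\gamma_n-\gamma\|\to0.$$
Since $r$ is finite, $\sum_i\|k^n(z_i)-k_t(z_i)\|\to0$ in $P^*$-measure. The distance between the two product kernels is bounded both by this sum and by $2$. So $P_n$ also converges to the measure with the history of $P^*$ and kernel $\bigotimes_ik_t(z_i)$. The two limits coincide. ∎

### A.5 Recovery of the law of families (Theorem 4)

**Entropy as a sum over lives.** Put $P=P^\pi$. Label individuals by binary words $u$ in breadth-first order. Let $\xi_u$ consist of $u$, the root and the lives preceding $u$. By (9), the measure
$$\mathsf p=\sum_uP\big(u\text{ exists},\ (\xi_u,w_u)\in\cdot\big)$$
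is finite, so Lemma 7 applies after normalization. If a measure $Q$ on families has conditional life laws $q(\xi)$, the chain rule gives
$$\mathrm{KL}(P\|Q)=\mathrm{KL}(P_{\rm root}\|Q_{\rm root})+\mathrm{KL}(\mathsf p\|\mathsf p_\xi\otimes q).\tag{10}$$
Taking $Q=Q^{\theta_0}$ shows that $\mathsf p\ll\mathsf u$ and that $e^\pi$ exists.

Let $\chi=(B,H,M)$ be the characteristics of $\mathsf p$, and let $\mathsf m=I_t\,dt\,d\mathsf p$. The image of $\mathsf m$ under $(t,X_t)$ is $\rho$. Let $\mu_0^\pi$ be the founder measure of $\pi$. Lemma 7 and (10) give, for bounded $\theta$,
$$\mathrm{KL}(P\|Q^\theta)=\mathrm{KL}(\mu_0^\pi\|\mu_0)+\int\ell(e^\pi,e)\,da+\int\mathsf d\big(\chi_t,\theta(t,X_t)\big)\,d\mathsf m.\tag{11}$$
This is finite at $\theta_0$. Since $\kappa,\beta\le\Lambda$, it follows that $|B|^2$, $H\log H$ and $M\log M$ are $\mathsf m$-integrable. Likewise $e^\pi\log e^\pi$ is $a$-integrable.

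**Regression optima.** We claim that
$$(b^\pi,h^\pi,\lambda^\pi)=\mathbb E_{\mathsf m}[\chi\mid t,X_t].\tag{12}$$
For the two rates, this is the compensation formula.

For the drift, condition on the skeleton and on the other lives. The path of $u$ is then a concatenation of Brownian bridges, with drift $\tilde B$. On each edge,
$$\mathbb E\int|\tilde B_t|\,dt\le|z_1-z_0|+2\sqrt{\nu d},$$
so $\tilde B$ is integrable by (9). For $r<t$ and bounded $\mathcal G_r$-measurable $f$, both $\int f\int_r^tIB\,dv\,d\mathsf p$ and $\int f\int_r^tI\tilde B\,dv\,d\mathsf p$ equal $\int f\,(X_t-X_r)\,d\mathsf p$. By a monotone class argument, $B$ and $\tilde B$ have the same integral against every bounded predictable process. This proves (12).

Consequently,
$$\mathcal L_\pi(\theta)=\int\Big(\frac{|b|^2}{2\nu}-\frac{b\cdot b^\pi}{\nu}+h-h^\pi\log h+\lambda-\lambda^\pi\log\lambda\Big)d\rho+\int(e-e^\pi\log e)\,da.$$
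This differs from the right side of (5) by a constant, which is finite by Jensen's inequality. Truncating $\theta^\pi$ at level $n$ makes the right side of (5) tend to zero, by dominated convergence. This proves (a).

Each term of $\mathsf d$ is a Bregman divergence. So for any measurable $\theta$, conditioning on $(t,X_t)$ gives
$$\int\mathsf d(\chi,\theta)\,d\mathsf m=\int\mathsf d(\chi,\theta^\pi)\,d\mathsf m+\int\mathsf d(\theta^\pi,\theta)\,d\rho.\tag{13}$$
Together with (11) and (5), this proves (6) with
$$D(\pi)=\mathrm{KL}(\mu_0^\pi\|\mu_0)+\int\mathsf d(\chi,\theta^\pi)\,d\mathsf m\ge0.$$

**Identification of the path law.** Take $\pi=\pi^*$ and fix $t$. No individual preceding $u$ descends from $u$. So when $u$ is alive at $t$, the information $\mathcal G_t$ is contained in the history and the *other* subfamilies of Lemma 8. The remainder of the life therefore has a conditional law that depends only on $X_t$, through the same kernel for every $u$.

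Apply this to the increments of $X$ and of the two event indicators over $(t,t+\epsilon]$. It shows that
$$I_t\,\mathbb E_{\mathsf p}\Big[\frac1\epsilon\int_t^{t+\epsilon}I_r\chi_r\,dr\ \Big|\ \mathcal G_t\Big]$$
has the form $I_tf(X_t)$. Variables of this form make up a closed subspace of $L^1(\mathsf p)$.

The map $r\mapsto I_r\chi_r$ is Bochner integrable in $L^1(\mathsf p)$. By Lebesgue differentiation, the displayed variable converges in $L^1$ to $I_t\chi_t$ for almost every $t$. Thus $\chi_t$ is a function of $X_t$ on $\{I_t=1\}$. By (12),
$$\chi_t=(b^{\pi^*},h^{\pi^*},\lambda^{\pi^*})(t,X_t)\qquad\mathsf m\text{-almost everywhere}.$$
The roots of $P^*$ have measure $\delta_0\otimes\mu_0+e^{\pi^*}a$, so $\theta^{\pi^*}$ generates $P^*$. Lemma 7(i), applied to one life after another, gives uniqueness. This proves (b).

**Inexact couplings.** We may assume $\Delta<\infty$. Then $P\ll P^*$. By (b), the life laws $q^*$ of $P^*$ have characteristics $\theta^{\pi^*}$, and $\mathsf p\ll\mathsf p_\xi\otimes q^*\ll\mathsf u$. So (10) and Lemma 7(ii) give (11) with $P^*$ and $\theta^{\pi^*}$ in place of $Q^\theta$ and $\theta$. By (13),
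$$D(\pi)\le\mathrm{KL}(P\|P^*)\le\Delta.$$
In particular $D(\pi^*)=0$. The Hellinger bound follows from the triangle inequality through $P$ and from $d_H^2\le\mathrm{KL}$. ∎

### A.6 The endpoint solver (Theorem 5)

**Checking (S).** Suppose $\kappa$ is not almost everywhere zero, so that every $(x_i;\emptyset)$ lies in $\mathcal P$.

- If $a\ne0$, add the patterns $(\dagger;j)$. The vectors $F$ then form the standard basis.
- If $\beta$ is not almost everywhere zero, add instead the patterns $(x_1;j,\dots,j)$ with $k>|\mu_1|/\mu_0(\{x_1\})$ marks. The vectors $F$ again form a basis in which $\mu$ has positive coordinates.
- If neither applies and $|\mu_0|>|\mu_1|$, take $\mathcal B=\mathcal P$ and use the independent coupling.

**Positivity and exponential form.** Under (S), any pattern can be given a small mass and the constraints restored on $\mathcal B$. By (1), and its analogue on $\mathcal P_N$, we get $\pi^*>0$ on $\mathcal P$ and $\pi^N>0$ on $\mathcal P_N$.

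At a positive minimizer, the first variation vanishes along every finitely supported perturbation that preserves the constraints. Hence $\log(\pi^N/R_{\rm end})$ is a linear function of $F$ on $\mathcal P_N$. If the bridge exists, the same holds for $\log(\pi^*/R_{\rm end})$ on $\mathcal P$.

**Part (a).** Put $s_c=\mu_c/\mu_c^{(r)}$. Since $\sum_cF_c\le N+1$, the arithmetic–geometric mean inequality gives
$$\prod_cs_c^{F_c/(N+1)}\le1+\sum_c\frac{F_c(s_c-1)}{N+1}.$$
Summing against $\pi_r$ yields $|\pi_{r+1}|-|\pi_r|\le\sum_c(\mu_c-\mu_c^{(r)})/(N+1)$. Therefore
$$\mathrm{KL}(\pi^N\|\pi_r)-\mathrm{KL}(\pi^N\|\pi_{r+1})=\frac{\sum_c\mu_c\log s_c}{N+1}+|\pi_r|-|\pi_{r+1}|\ge\frac{\mathrm{KL}(\mu\|\mu^{(r)})}{N+1}.\tag{14}$$
Summing over $r$ and using $\mathrm{KL}(\pi^N\|\pi_0)\le V_N$ gives the bound on the marginals.

By (14), the iterates stay in a compact set of strictly positive vectors. Write $\log(\pi_r/\pi^N)=v_r\cdot F$, with $v_r$ in the span of $F(\mathcal P_N)$. For some $c>0$,
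$$c|v_r|^2\le\sum_p(\pi_r-\pi^N)\log(\pi_r/\pi^N)=v_r\cdot(\mu^{(r)}-\mu).$$
The middle term dominates $\mathrm{KL}(\pi^N\|\pi_r)$. So, for some constant $C$,
$$\mathrm{KL}(\pi^N\|\pi_r)\le c^{-1}|\mu^{(r)}-\mu|^2\le C\,\mathrm{KL}(\mu\|\mu^{(r)}),$$
where the vector norms are Euclidean. With (14), this gives geometric convergence.

**Part (b).** The inequality is (1). Let $\pi$ be feasible with finite entropy. After mixing in a small amount of the coupling from (S), we may assume that $\pi$ charges all of $\mathcal B$.

The tail vector $\sum_{K>N}\pi F$ has norm at most $2\int_{K>N}K\,d\pi$, which tends to zero. Write it as $\sum_{p\in\mathcal B}c_pF(p)$, with $c_p=O(\int_{K>N}K\,d\pi)$. For large $N$,
$$\pi'=\pi\mathbf 1_{K\le N}+\sum_{p\in\mathcal B}c_p\delta_p$$
is nonnegative and feasible. Its entropy tends to that of $\pi$, so $V_N\to V$.

If the bridge exists, apply this construction to $\pi^*$. Since $\log(\pi^*/R_{\rm end})$ is linear in $F$, it has the same integral under $\pi'$ and $\pi^*$. Using $\ell(x,y)\le(x-y)^2/y$, we obtain
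$$V_N-V\le\mathrm{KL}(\pi'\|R_{\rm end})-V=\mathrm{KL}(\pi'\|\pi^*)\le\pi^*(K>N)+\sum_{p\in\mathcal B}\frac{c_p^2}{\pi^*(p)}.$$
Conversely, $V_N-V\ge\mathrm{KL}(\pi^N\|\pi^*)\ge\pi^*(K>N)$.

**Part (c).** By (a), $\hat\pi$ is the feasible minimizer for the estimated entries. Up to an additive constant, the true and estimated objectives differ at $\pi$ by at most $\varepsilon|\pi|$. Hence
$$\mathrm{KL}(\hat\pi\|R_{\rm end})\le V_N+\varepsilon(|\hat\pi|+|\pi^N|).$$
Patterns with $F\ne0$ carry mass at most $|\mu_0|+|\mu_1|$. The remaining pattern $(\dagger;\emptyset)$ is unconstrained and keeps its initial mass, which is at most $3|a|$. Now apply (1). ∎

### A.7 The lower bound (Proposition 6)

Here a pattern is just a number $k\ge1$ of survivors. Let $\beta_\circ=\log2$. For each of the $2^d$ open orthants $E$, let $\beta_E=(1+\mathbf 1_E)\log2$. Write $R_\circ,R_E$ for the reference laws of $K$, and $\pi^*_\circ,\pi^*_E$ for the optimal couplings. Define
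$$f=\mathbf 1_{K=2}-0.7\cdot\mathbf 1_{K=1}.$$

**Constant rate.** We have $R_\circ(k)=2^{-k}$. The geometric law of mean $20$ is a feasible exponential tilt of $R_\circ$, so it equals $\pi^*_\circ$. Thus $\pi^*_\circ(f)=0.0475-0.035=0.0125$.

**One favorable orthant.** Condition (S) holds with $\mathcal B=\{1,21\}$. By Appendix A.6, $\pi^N(k)=c_Ng_N^kR_E(k)$ for $k\le N$. These couplings converge to $\pi^*_E$, which is positive at $1$ and $2$. So $c_N$ and $g_N$ converge, and $\pi^*_E(k)=c\,g^kR_E(k)$ with $c,g>0$.

We show that $g\le4/3$. Fix $\epsilon\in(0,1)$, let $k\ge2$, and put $r_k=\sqrt{2\log(4kd)}$. With probability at least $k^{-C}$, where $C=C(d,\epsilon)$, the founder has not divided by time $\epsilon$ and lies in $E$ with every coordinate larger than $r_k$ in absolute value.

A Yule process of rate $\log4$ started there has $k$ leaves with probability $4^{\epsilon-1}(1-4^{\epsilon-1})^{k-1}$. Given its tree, the reflection principle shows that it leaves $E$ with probability at most $kd\,e^{-r_k^2/2}=1/4$. While it stays in $E$, it agrees with the reference. Letting $k\to\infty$ and then $\epsilon\to0$ gives $\liminf_kR_E(k)^{1/k}\ge3/4$. Since $\pi^*_E$ is finite, $g\le4/3$.

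Next couple the two references until the first additional division. The probability that one occurs is at most $2^{-d}\log2\int_0^12^t\,dt=2^{-d}$. So for $d\ge8$,
$$\frac{\pi^*_E(2)}{\pi^*_E(1)}\le\frac43\cdot\frac{1/4+2^{-8}}{1/2-2^{-8}}<0.7.$$
Hence $\pi^*_E(f)\le0$, and $\|\pi^*_E-\pi^*_\circ\|\ge0.0125$ for every $E$.

**Queries.** Suppose $T<2^d/3$. On input $\beta_\circ$, some orthant $E$ is queried with probability less than $1/3$. Run the algorithm on $\beta_\circ$ and $\beta_E$ with the same randomness. The outputs agree with probability greater than $2/3$, and each is accurate with probability at least $2/3$. With positive probability, one measure is therefore within $0.006$ of both targets. This contradicts their separation. ∎
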